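\documentclass[parskip=half,numbers=noenddot,abstract=true]{scrartcl}
\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\setkomafont{sectioning}{\normalcolor\bfseries}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand*{\IP}{\mathbb{P}}
\newcommand*{\IE}{\mathbb{E}}
\newcommand*{\IN}{\mathbb{N}}
\newcommand*{\I}[1]{\mathbf{1}_{#1}}
\newcommand*{\F}{\mathfrak{F}}
\newcommand*{\dd}{\mathrm{d}}
\newcommand*{\eqd}{\stackrel{d}{=}}

\begin{document}

\begin{center}
{\bfseries\Large The strong IDT subordinators of Mai and Scherer: Law, series representations, and simulation from one product formula}
\par\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mai and Scherer attach a non-decreasing process $H$ to a distribution function on $[0,\infty)$ with finite, positive mean and a non-zero, driftless, possibly killed L\'evy subordinator. We give a short proof of their main results, in the same generality. It rests on one classical product formula for the unit Poisson process, which contains a free weight function. An arbitrary weight yields the Laplace exponent of $H$ and its strong infinite divisibility with respect to time (IDT). If $H$ is not infinite at all positive times, one particular weight yields the LePage series, and a second one yields the Pickands measure and an exact sampler for the associated extreme-value copula. The constant weight yields the series for non-zero laws of the Bondesson class without drift or killing. Riemann sums, estimates of boundary terms, and structure theorems for IDT or max-stable processes are not needed.
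\end{abstract}

\textbf{Keywords:} strong IDT process; subordinator; LePage series; Pickands measure; Bondesson class.\\
\textbf{AMS Subject Classification:} 60G51; 60G70; 60G09; 60G55.

\section{Introduction}

Recall that a driftless, possibly killed \emph{L\'evy subordinator} $L=\{L_t\}_{t\geq 0}$ is described by its Bernstein function
\[
\Psi_L(x)=\int_{(0,\infty]}\big(1-e^{-xy}\big)\,\nu_L(\dd y),\quad x\geq 0.
\]
Here $\nu_L$ is a \emph{L\'evy measure}, by which we always mean a non-zero measure on $(0,\infty]$ that integrates $\min\{y,1\}$. The paths of $L$ are non-decreasing, right-continuous and $[0,\infty]$-valued. That its increments are independent and stationary is expressed, also in the presence of killing, by
\begin{equation}\label{lawL}
-\log\IE\Big[e^{-\sum_{k=1}^d x_kL_{t_k}}\Big]=\int_0^\infty\Psi_L\Big(\sum_{k=1}^d x_k\I{\{s\leq t_k\}}\Big)\,\dd s,\quad x_k,t_k\geq 0.
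\end{equation}

Let $\F$ be the set of distribution functions on $[0,\infty)$ with finite, positive mean. For $F\in\F$, the article \cite{MS}, called MS below,\footnote{All numbers of statements, and all comments on MS, refer to the arXiv version of October 2018.} introduces the process
\begin{equation}\label{defH}
H_t=H_t^{(F,L)}:=\int_0^\infty f\Big(\frac st\Big)\,\dd L_s,\qquad f(s):=-\log F(s-).
\end{equation}
The pair $(F,L)$ is \emph{admissible} unless $H_t=\infty$ for all $t>0$ almost surely. The central result of MS is the determination of the law of $H$. It shows that $H$ is \emph{strong IDT}: for every $n\in\IN$, it has the law of $\{H^{(1)}_{t/n}+\ldots+H^{(n)}_{t/n}\}_{t\geq0}$, where the $H^{(i)}$ are independent copies of $H$. MS complement this by two stochastic representations and two applications. They single out no statement as a theorem, so we regard this whole group of results, which their abstract announces, as the main theorem. It is restated in Theorems~\ref{thmH}, \ref{thmQ} and \ref{thmB}. Their results on the filtration of $H$ are separate from it and are not reproved, see Remark~\ref{remFilt}.

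The aim of this note is a simpler proof. MS first compute the law of the integral (\ref{defH}), and then identify each representation by an argument of its own. We start from the series instead. Its law is given by one product formula. In the special case $f=\I{(0,1]}$ the series is a copy of $L$, and integrating a general $f$ against this copy returns the general series. The integral and the series are therefore the same process, and one computation serves for both. Apart from basic integration theory, we use only the order statistics property of the unit Poisson process and the uniqueness of Laplace transforms. In detail:

\begin{itemize}
\item \textbf{Section~\ref{secH}} treats the Laplace exponent, admissibility, integration by parts and the LePage series (MS, Lemmas 2.2, 2.4 and 2.6). The proofs in MS use a double limit of Riemann--Stieltjes sums, an analysis of $L_x\log F(x)$ at zero and infinity, a second Laplace computation for the series, and the determination of a Bernstein function by its values on $\IN$. Only the computation for the series remains here.
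\item \textbf{Section~\ref{secQ}} treats the associated max-stable sequence and its simulation (MS, Section 3, in particular Lemma 3.1). MS rely on \cite[Theorem 5.3]{MS14}, and on \cite{DEO} for the exactness and the cost of the sampler. Here, exactness is the product formula for an indicator function, and the cost follows from a union bound.
\item \textbf{Section~\ref{secB}} treats the duality between $F$ and $L$ and the Bondesson class (MS, Section 4, in particular Lemma 4.4). The arguments in this part are essentially the original ones. We add a short proof of the bijection that MS import from \cite[Lemma 3]{Mai18}.
\end{itemize}

The ingredients are known, and our contribution is their arrangement. The product formula is a form of Campbell's theorem, see \cite{Kingman}. Building series from different enumerations of Poisson points is the method surveyed in \cite{Rosinski}. The closest earlier proofs are those of \cite{Mai18}, who uses the Poisson Laplace functional when $L$ is a standard Poisson process, and of \cite[Theorem 2.2]{Mai20}, who applies it to series of random distribution functions and reweights these by their means, as we do for the LePage series. There the series is supplied by the general representation theorem of \cite{KM}, which we do not need. Processes $\int L_{tu}\,m(\dd u)$, their IDT property and integration by parts appear for sufficiently regular $m$ in \cite[(2.2), Proposition 4.3, Example 5.3]{Mansuy}; see also \cite{BMS}.

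Section~\ref{secC} concludes, and the proofs are collected in the Appendix.

\section{Structure of the process $H$}\label{secH}

\subsection{Preliminaries}

We use the conventions $0\cdot\infty=0$, $e^{-\infty}=0$, $s/0=\infty$ for $s>0$, and $F(\infty)=F(\infty-)=1$. Powers are defined by $p^y=\exp(y\log p)$ for $p\in[0,1]$ and $y\in[0,\infty]$, so that $1^\infty=1$. Equality in law of processes refers to finite-dimensional distributions. The law of a $[0,\infty]^d$-valued vector $(V_1,\ldots,V_d)$ is determined by its Laplace transform at non-negative integer arguments, since these values are the mixed moments of the bounded variables $e^{-V_k}$.

The integral (\ref{defH}) is read pathwise in the Lebesgue--Stieltjes sense, where $\dd L$ has an infinite atom at the killing time.\footnote{MS speak of Riemann--Stieltjes integrals. For fixed $t$, almost surely $L$ and $f(\cdot/t)$ have no common discontinuity, so the two notions agree on compact intervals on which both functions are finite.} Let $b_F\leq u_F$ be the end points of the support of $\dd F$. We write $m$ for the measure $\dd\log F$ on $(0,\infty)$. It is the Stieltjes measure of $\log F$ on $(b_F,\infty)$, together with an infinite atom at $b_F$ if $b_F>0$ and $F(b_F)>0$, that is, if $\log F$ jumps there from $-\infty$. In all cases,
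\begin{equation}\label{tail}
m\big([s,\infty)\big)=f(s),\quad s>0.
\end{equation}
As in MS, we put
\begin{gather*}
\Psi_F(y):=\int_0^\infty\big(1-F(s)^y\big)\,\dd s,\qquad
\Psi_H(x):=-\log\IE\big[e^{-xH_1}\big],\\
\ell(t_1,\ldots,t_d):=-\log\IE\big[e^{-H_{t_1}-\ldots-H_{t_d}}\big].
\end{gather*}

Throughout, $\Gamma_1<\Gamma_2<\ldots$ are the partial sums of iid unit exponential variables, that is, the arrival times of a unit Poisson process. A \emph{weight} for a measure $\mu$ is a measurable function $w$ with $0<w<\infty$ $\mu$-almost everywhere and $\int w\,\dd\mu=1$. Every L\'evy measure has one, for example a multiple of $\min\{y,1\}$.

\begin{lemma}[Product formula]\label{lemP}
Let $w$ be a weight for a measure $\mu$ on a space $E$. Let $Z_1,Z_2,\ldots$ be iid with law $w\,\dd\mu$, independent of $\{\Gamma_n\}$, and put $S_n:=\Gamma_n\,w(Z_n)$. For every measurable $h:(0,\infty)\times E\to[0,1]$,
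\[
\IE\Big[\prod_{n\geq1}\big(1-h(S_n,Z_n)\big)\Big]=e^{-I(h)},\qquad I(h):=\int_E\int_0^\infty h(s,z)\,\dd s\,\mu(\dd z).
\]
If $I(h)<\infty$, then $\sum_n h(S_n,Z_n)<\infty$ almost surely.
\end{lemma}

The weight does not occur in $I(h)$, so we may choose it to suit each application.

\subsection{Law and representations}

\begin{theorem}[The law of $H$]\label{thmH}
Let $F\in\F$ and let $L$ be a non-zero, driftless, possibly killed L\'evy subordinator.
\begin{itemize}
\item[(a)] \textbf{Integration by parts:} Pathwise, $H_t=\int_0^\infty L_{tu}\,m(\dd u)$ for all $t>0$.
\item[(b)] \textbf{Series:} Let $w$ be a weight for $\nu_L$, and let $Z_n$ be iid with law $w\,\dd\nu_L$, independent of $\{\Gamma_n\}$. Then
\begin{equation}\label{series}
\{H_t\}_{t\geq0}\eqd\Big\{\sum_{n\geq1}Z_n\,f\Big(\frac{\Gamma_n\,w(Z_n)}{t}\Big)\Big\}_{t\geq0}.
\end{equation}
\item[(c)] \textbf{Laplace exponent:} For $d\in\IN$ and $x_k,t_k\geq0$,
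\begin{equation}\label{lawH}
-\log\IE\Big[e^{-\sum_{k=1}^dx_kH_{t_k}}\Big]=\int_{(0,\infty]}\int_0^\infty\Big(1-\prod_{k=1}^dF\Big(\frac{s}{t_k}\Big)^{x_ky}\Big)\,\dd s\,\nu_L(\dd y).
\end{equation}
The function $\ell$ is homogeneous of order one, $H$ is strong IDT, and
\begin{equation}\label{PsiH}
\IE\big[e^{-xH_t}\big]=e^{-t\,\Psi_H(x)},\qquad\Psi_H(x)=\int_{(0,\infty]}\Psi_F(xy)\,\nu_L(\dd y).
\end{equation}
\item[(d)] \textbf{Admissibility and LePage series:} The pair $(F,L)$ is admissible if and only if $\Psi_H(1)<\infty$, and if and only if $\ell$ is finite everywhere. In this case $w=\Psi_F/\Psi_H(1)$ is a weight for $\nu_L$, and (\ref{series}) reads
\[
\{H_t\}_{t\geq0}\eqd\Big\{-\sum_{n\geq1}\log\Big[F\Big(\frac{\Gamma_n\,\Psi_F(Z_n)}{t\,\Psi_H(1)}-\Big)^{Z_n}\Big]\Big\}_{t\geq0}.
\]
Moreover, $H_{t+}=H_t$ almost surely for each $t\geq0$ in this case.
\end{itemize}
\end{theorem}

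The Bernoulli law with mass $e^{-1}$ at zero has $f=\I{(0,1]}$ and gives $H=L$. Conversely, if $(F,L)$ is admissible and $H$ has independent increments, then (\ref{PsiH}) forces them to be stationary, so $H$ has the law of a L\'evy subordinator.

\begin{remark}[Right-continuity]
For an admissible pair, $\{H_{t+}\}$ is a right-continuous modification of $H$ by (d). If $L$ is not killed, no modification is needed. Each term of (\ref{series}) is then right-continuous in $t$, and the last claim of Lemma~\ref{lemP}, with $h(s,y)=1-F(s/T-)^y$, shows that the series converges uniformly on $[0,T]$ after finitely many terms are removed. With killing a modification can be needed: for $F(s)=\min\{s,1\}$ and $L_t=\infty\cdot\I{\{t\geq\zeta\}}$ with an exponential time $\zeta$, we get $H_t=\infty\cdot\I{\{t>\zeta\}}$.
\end{remark}

\begin{remark}[The filtration of $H$]\label{remFilt}
Section 2.3 of MS is not used in their applications, and one of its statements cannot be retained. Their Lemma 2.16 asserts that $\{H_t\}_{t\leq1}$ determines the whole path of $H$ if $L$ is compound Poisson and $u_F=\infty$. Take $F(s)=\exp(-s^{-2}-\I{\{s<1\}})$ and $L_t=\sum_nJ_n\I{\{\Gamma_n\leq t\}}$, with iid unit exponentials $J_n$ independent of $\{\Gamma_n\}$. Then
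\[
H_t=V\,t^2+L_t,\qquad V:=\sum_{n\geq1}J_n\,\Gamma_n^{-2}<\infty.
\]
The first jump of $H$ has size $J_1$. If $\{H_t\}_{t\leq1}$ determined $J_1$, then $J_1$ would be a measurable function of $V$ on the event $\{\Gamma_1>1\}$. This is impossible because $(J_1,V)$ has a Lebesgue density: given all other variables, it is an invertible affine image of $(J_1,J_2)$.
\end{remark}

\section{Application 1: Exact sampling of the extreme-value copula}\label{secQ}

Let $(F,L)$ be admissible. Replacing $F$ by $F(c\,\cdot)$ divides $\Psi_F$ by $c$, so we may assume $\Psi_H(1)=1$. Then $\Psi_F\,\dd\nu_L$ is a probability measure, and for $\nu_L$-almost every $y$ the function $F^y$ is a distribution function with mean $\Psi_F(y)\in(0,\infty)$. This includes $y=\infty$ if $L$ is killed, because then $u_F=\Psi_F(\infty)<\infty$ and $F^\infty=\I{[u_F,\infty)}$.

For $d\geq2$, generate a vector $\mathbf Q$ in the unit simplex as follows.
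\begin{itemize}
\item[(i)] Sample $Z$ from $\Psi_F\,\dd\nu_L$ and, independently, an index $D$ uniformly from $\{1,\ldots,d\}$.
\item[(ii)] Given $(Z,D)$, sample $W_1,\ldots,W_d$ independently: $W_D$ from $x\,\dd F^Z(x)/\Psi_F(Z)$, and all others from $F^Z$.
\item[(iii)] Put $\mathbf Q:=\mathbf W/(W_1+\ldots+W_d)$.
\end{itemize}
This is the algorithm of MS, Lemma 3.1.\footnote{The two cases in step (v) of that lemma are interchanged by a misprint. Its derivation and Example 3.3 of MS agree with (ii).} Size-biasing a random coordinate is the device of \cite{DM} and \cite{DEO}, and the stopping rule below goes back to \cite{Schlather}.

\begin{theorem}[Max-stable sequence and Pickands measure]\label{thmQ}
Let $(F,L)$ be admissible with $\Psi_H(1)=1$, and let $d\geq2$. Put $Y_k:=\inf\{t>0:H_t>\epsilon_k\}$, with iid unit exponentials $\epsilon_k$ independent of $H$.
\begin{itemize}
\item[(a)] The sequence $\{Y_k\}_{k\geq1}$ is exchangeable and
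\[
\IP(Y_1>t_1,\ldots,Y_d>t_d)=e^{-\ell(t_1,\ldots,t_d)},\quad t_1,\ldots,t_d\geq0.
\]
Thus $\min_kY_k/t_k$ is exponential with rate $\ell(t_1,\ldots,t_d)$ unless all $t_k$ vanish, and $\{1/Y_k\}$ is max-stable. The laws of $\{Y_k\}$ and $H$ determine each other.
\item[(b)] The vector $\mathbf Q$ provides the Pickands representation of $\ell$, that is, $\IE[Q_k]=1/d$ for all $k$ and
\[
\ell(t_1,\ldots,t_d)=d\,\IE\big[\max\{t_1Q_1,\ldots,t_dQ_d\}\big].
\]
\item[(c)] Let $\mathbf Q^{(j)}$ be iid copies of $\mathbf Q$, independent of $\{\Gamma_j\}$, and put
\[
Y_k^{(n)}:=\min_{j\leq n}\frac{\Gamma_j}{d\,Q_k^{(j)}},\qquad N:=\inf\Big\{n\geq1:\frac{\Gamma_{n+1}}{d}>\max_{k\leq d}Y_k^{(n)}\Big\}.
\]
Then $\IP(N>n)\leq d\,(1-1/d)^n$ for $n\geq0$, and $(Y^{(N)}_1,\ldots,Y^{(N)}_d)\eqd(Y_1,\ldots,Y_d)$.
\end{itemize}
\end{theorem}

So the vector with components $\exp(-Y_k^{(N)})$ is an exact sample from the extreme-value copula $\exp\{-\ell(-\log u_1,\ldots,-\log u_d)\}$. Summing the tail bound gives the estimate $\IE[N]\leq d^2$ of MS. Capping the bound at one before summing gives
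\[
\IE[N]\leq1+\int_0^\infty\min\{1,d\,e^{-r/d}\}\,\dd r=1+d+d\log d.
\]

\section{Application 2: Series for infinitely divisible laws}\label{secB}

For a Borel set $B\subset(0,\infty]$, let $\nu_F(B)$ be the Lebesgue measure of $\{s>0:-\log F(s)\in B\}$. For a L\'evy measure $\nu$ we write $T_\nu(v):=\nu((v,\infty])$. The generalized inverse of a non-increasing function $g$ on $(0,\infty)$ is $g^{-1}(s):=\inf\{v>0:g(v)\leq s\}$, $s\geq0$, with $\inf\emptyset=\infty$. The following lemma, and the image measure idea in its proof, are from \cite[Lemma 3]{Mai18}.

\begin{lemma}[Distribution functions and L\'evy measures]\label{lemB}
The map $F\mapsto\nu_F$ is a bijection from $\F$ to the set of L\'evy measures, with inverse $\nu\mapsto\exp(-T_\nu^{-1})$. Moreover, $\Psi_F(x)=\int_{(0,\infty]}(1-e^{-xv})\,\nu_F(\dd v)$.
\end{lemma}

Hence there is a unique $F^{(L)}\in\F$ with $\nu_{F^{(L)}}=\nu_L$. Let $L^{(F)}$ be a driftless L\'evy subordinator with L\'evy measure $\nu_F$. A \emph{Stieltjes measure} is a non-zero measure $\rho$ on $(0,\infty)$ that integrates $1/(1+u)$. We write $\mathrm{BO}$ for the set of laws with Laplace exponent $\int x/(x+u)\,\rho(\dd u)$ for such a $\rho$. This is the Bondesson class without drift and killing, with the point mass at zero removed.

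\begin{theorem}[Duality and the Bondesson class]\label{thmB}
Let $F$ and $L$ be as in Theorem~\ref{thmH}.
\begin{itemize}
\item[(a)] We have
\begin{equation}\label{dual}
\Psi_H(x)=\int_{(0,\infty]}\int_{(0,\infty]}\big(1-e^{-xvy}\big)\,\nu_F(\dd v)\,\nu_L(\dd y),
\end{equation}
and the pairs $(F,L)$ and $(F^{(L)},L^{(F)})$ give the same law of $H_1$.
\item[(b)] If $\nu_L$ is a probability measure and $J_n$ are iid with law $\nu_L$, independent of $\{\Gamma_n\}$, then $H_1\eqd\sum_{n}J_n\,T_{\nu_F}^{-1}(\Gamma_n)$.
\item[(c)] Let $\nu_L$ be the unit exponential law. Then the map from $F$ to the law of $H_1$ is a bijection from $\{F\in\F:b_F=0\}$ to $\mathrm{BO}$. The Stieltjes measure $\rho$ of $H_1$ is the image of $\nu_F$ under $v\mapsto1/v$. With $g_\rho(v):=\rho((0,1/v))$, we have $F=\exp(-g_\rho^{-1})$ and
\[
H_1\eqd\sum_{n\geq1}J_n\,g_\rho^{-1}(\Gamma_n)\,\I{\{\Gamma_n\leq\rho((0,\infty))\}}.
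\]
\end{itemize}
\end{theorem}

If $\rho$ is finite, which is the compound Poisson case, the last sum has finitely many non-zero terms. It is then an exact sampler, provided $g_\rho^{-1}$ can be evaluated. Taking $J_n\equiv1$ in (b) gives the series in Example 4.2 of MS. Series of this kind are found in \cite{Bondesson}, and the symmetry in (a) is the commutativity of multiplicative convolution, see \cite{BRT}.

\begin{remark}[Compound Poisson laws and killing]
For an admissible pair, (\ref{dual}) says that the L\'evy measure of $H_1$ is the image of $\nu_F\otimes\nu_L$ under multiplication. By definition, $\nu_F$ has total mass $u_F$ and mass $b_F$ at infinity. So this image is finite if and only if $u_F$ and $\nu_L$ are both finite, and it charges infinity if and only if $b_F>0$ or $L$ is killed. These are Lemmas 2.8 and 2.9 of MS.
\end{remark}

\section{Conclusion}\label{secC}

The law of $H$ is obtained by building $L$ from the series that is to represent $H$. The representations of MS then differ by the weight in Lemma~\ref{lemP}. It is $\Psi_F/\Psi_H(1)$ for the LePage series, the mean of the coordinates for the Pickands sampler, and the constant one for the Bondesson series. All integrands are non-negative, so killing, atoms of $F$, unbounded support and infinite L\'evy measures need no separate arguments.

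\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lemP}]
Put $\varphi(r):=\IE[h(r\,w(Z_1),Z_1)]$. Tonelli's Theorem and the substitution $s=r\,w(z)$ give
\[
\int_0^\infty\varphi(r)\,\dd r=\int_E\int_0^\infty h\big(r\,w(z),z\big)\,w(z)\,\dd r\,\mu(\dd z)=I(h).
\]
Given $\{\Gamma_n\}$, the product in the lemma has mean $\prod_n(1-\varphi(\Gamma_n))$. The number of arrivals in $[0,T]$ is Poisson with mean $T$, and given this number they are ordered iid uniform variables. Therefore
\[
\IE\Big[\prod_{\Gamma_n\leq T}\big(1-\varphi(\Gamma_n)\big)\Big]=\sum_{j\geq0}\frac{e^{-T}}{j!}\Big(\int_0^T\big(1-\varphi(r)\big)\,\dd r\Big)^j=\exp\Big(-\int_0^T\varphi(r)\,\dd r\Big),
\]
and $T\to\infty$ proves the formula. For $\delta\in(0,1)$, the product formed with $\delta h$ is at most one, and it vanishes if $\sum_nh(S_n,Z_n)=\infty$. So this sum is finite with probability at least $e^{-\delta I(h)}$. Let $\delta\downarrow0$.
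\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmH}]
(a) Both $m$ and $\dd L$ are countable sums of finite measures, so Tonelli's Theorem applies. By (\ref{tail}),
\[
H_t=\iint\I{\{s\leq tu\}}\,m(\dd u)\,\dd L_s=\int_0^\infty L_{tu}\,m(\dd u).
\]

(b), (c) Let $\Sigma_t:=\sum_nZ_n\,f(S_n/t)$ be the series in (\ref{series}). Then
\[
e^{-\sum_kx_k\Sigma_{t_k}}=\prod_{n\geq1}\big(1-h(S_n,Z_n)\big)\quad\text{for}\quad h(s,y):=1-\prod_{k=1}^dF\Big(\frac s{t_k}-\Big)^{x_ky}.
\]
As $F$ has only countably many jumps, the left limits do not affect $I(h)$. By Lemma~\ref{lemP}, (\ref{lawH}) thus holds with $\Sigma$ in place of $H$, for every $F\in\F$.

In the special case $f=\I{(0,1]}$, the series is $L'_t:=\sum_nZ_n\I{\{S_n\leq t\}}$, and the right-hand side of (\ref{lawH}) is that of (\ref{lawL}). Hence $L'\eqd L$. The paths of $L'$ are right-continuous. Indeed, the last claim of Lemma~\ref{lemP}, with $h(s,y)=\I{\{s\leq T\}}\min\{y,1\}$, shows that only finitely many $Z_n$ with $S_n\leq T$ exceed one and that the others have a finite sum.

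Return to a general $F$. By (a), $H$ is a measurable function of the path of $L$, so its law does not change if $L$ is replaced by $L'$. After this replacement, (\ref{tail}) gives
\[
H_t=\int_0^\infty L'_{tu}\,m(\dd u)=\sum_{n\geq1}Z_n\,m\big([S_n/t,\infty)\big)=\Sigma_t,\quad t>0,
\]
and $H_0=0=\Sigma_0$. This proves (\ref{series}) and, since a weight exists, (\ref{lawH}).

Rescaling $s$ shows that (\ref{lawH}) is homogeneous of order one in $(t_1,\ldots,t_d)$. Dividing all times by $n$ and adding $n$ independent copies therefore leaves the Laplace exponent unchanged, which is the strong IDT property. The case $d=1$ is (\ref{PsiH}).

(d) Let $c:=\Psi_H(1)=\int\Psi_F\,\dd\nu_L$. Since $\IE[e^{-H_t}]=e^{-ct}$ and $H$ is non-decreasing, the pair is admissible if and only if $c<\infty$. We have $\ell(1)=c$, and $\ell(t_1,\ldots,t_d)\leq c\,(t_1+\ldots+t_d)$ by (\ref{lawH}) and the inequality $1-\prod_kp_k\leq\sum_k(1-p_k)$ for $p_k\in[0,1]$. This gives the second equivalence. As $F$ has positive mean, $\Psi_F>0$ on $(0,\infty]$, so $\Psi_F/c$ is a weight if $c<\infty$. In that case $\IE[e^{-H_{t+}}]=e^{-ct}=\IE[e^{-H_t}]$, and $H_{t+}\geq H_t$ forces $H_{t+}=H_t$ almost surely.
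\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmQ}]
(a) Given $H$, the $Y_k$ are iid. We have
\[
\{H_{t+}<\epsilon_k\}\subset\{Y_k>t\}\subset\{H_t\leq\epsilon_k\},
\]
so $\IP(Y_k>t\,|\,H)=e^{-H_t}$ by Theorem~\ref{thmH}(d). Multiplying and taking expectations gives the survival function, and stability follows from the homogeneity of $\ell$. With repeated arguments, the values of $e^{-\ell}$ are all the mixed moments of the variables $e^{-H_t}$. Hence $\ell$ determines the law of $H$.

(b) Let $P_y$ be the law of $d$ iid variables with distribution function $F^y$, and let $\mu$ be the restriction of $\int P_y\,\nu_L(\dd y)$ to $E:=[0,\infty)^d\setminus\{\mathbf 0\}$. Since $1-\prod_kF(s/t_k)^y=P_y(\{\mathbf z:\max_kt_kz_k>s\})$, formula (\ref{lawH}) gives
\begin{equation}\label{spectral}
\ell(t_1,\ldots,t_d)=\int_E\max_kt_kz_k\,\mu(\dd\mathbf z).
\end{equation}
Given $D=j$, the vector $\mathbf W$ has law $z_j\,\mu(\dd\mathbf z)$, because the factor $\Psi_F$ in step (i) cancels the denominator in step (ii). So $\mathbf W$ has law $w\,\dd\mu$ for the weight $w(\mathbf z):=(z_1+\ldots+z_d)/d$. As $d\,\mathbf Q=\mathbf W/w(\mathbf W)$, the integral (\ref{spectral}) equals $d\,\IE[\max_kt_kQ_k]$. Unit vectors $(t_1,\ldots,t_d)$ give $\IE[Q_k]=1/d$.

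(c) Let $\mathbf Q^{(n)}$ arise from iid copies $\mathbf W^{(n)}$ of $\mathbf W$, and put $S_n=\Gamma_n\,w(\mathbf W^{(n)})$. Then
\begin{equation}\label{lower}
\frac{S_n}{W_k^{(n)}}=\frac{\Gamma_n}{d\,Q_k^{(n)}}\geq\frac{\Gamma_n}{d}\longrightarrow\infty,
\end{equation}
so the minimum $Y_k^{(\infty)}$ of these ratios over all $n$ is attained. Lemma~\ref{lemP} with $h(s,\mathbf z)=\I{\{s\leq\max_kt_kz_k\}}$, together with (\ref{spectral}), gives
\[
\IP\big(Y_1^{(\infty)}>t_1,\ldots,Y_d^{(\infty)}>t_d\big)=e^{-\ell(t_1,\ldots,t_d)}.
\]
By (\ref{lower}), no term after the $N$-th lowers any of the minima, so $Y^{(N)}_k=Y_k^{(\infty)}$.

If $N>n$, then there is a $k$ with $Q_k^{(j)}\leq\Gamma_j/\Gamma_{n+1}$ for all $j\leq n$. The ratios $\Gamma_j/\Gamma_{n+1}$ are ordered iid uniform variables on $[0,1]$, independent of the iid variables $Q_k^{(j)}$. For fixed $k$, this event therefore has probability $(1-\IE[Q_k])^n=(1-1/d)^n$. Sum over $k$.
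\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemB}]
For any distribution function $F$ on $[0,\infty)$, the formula for $\Psi_F$ is the change of variables $v=-\log F(s)$. The mean of $F$ is $\Psi_F(1)$, and $1-e^{-v}$ lies between $\min\{v,1\}/2$ and $\min\{v,1\}$. So $\nu_F$ is a L\'evy measure if and only if $F\in\F$. Since $F$ is monotone and right-continuous,
\[
\{s\geq0:-\log F(s)>v\}=\big[0,T_{\nu_F}(v)\big),\quad v>0,
\]
and $\nu_F$ determines $F$. Conversely, the tail $T_\nu$ of a L\'evy measure is finite and right-continuous, whence
\[
\{s\geq0:T_\nu^{-1}(s)>v\}=\big[0,T_\nu(v)\big),\quad v>0.
\]
These intervals are bounded and open on the right, so $T_\nu^{-1}$ decreases to zero and is right-continuous. Thus $F:=\exp(-T_\nu^{-1})$ is a distribution function, and comparing the two displays gives $\nu_F=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
(a) Insert Lemma~\ref{lemB} into (\ref{PsiH}). By Tonelli's Theorem, the result is symmetric in $\nu_F$ and $\nu_L$.

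(b) Take $w\equiv1$ in (\ref{series}). Almost surely no $\Gamma_n$ is a jump point of $F$, so $f(\Gamma_n)=-\log F(\Gamma_n)=T_{\nu_F}^{-1}(\Gamma_n)$.

(c) By Lemma~\ref{lemB}, the $F\in\F$ with $b_F=0$ correspond one-to-one to the L\'evy measures on $(0,\infty)$. The substitution $u=1/v$ maps these bijectively to the Stieltjes measures, because $1/(1+u)=v/(1+v)$ lies between $\min\{v,1\}/2$ and $\min\{v,1\}$. Integrating over $y$ in (\ref{dual}) gives
\[
\Psi_H(x)=\int_0^\infty\frac{xv}{1+xv}\,\nu_F(\dd v)=\int_0^\infty\frac{x}{x+u}\,\rho(\dd u).
\]
Different $\rho$ give different laws, since $\Psi_H(x)/x$ is the Laplace transform of the Laplace transform of $\rho$. Finally, $T_{\nu_F}=g_\rho$, and $g_\rho^{-1}$ vanishes on $[\rho((0,\infty)),\infty)$. The formulas for $F$ and $H_1$ now follow from Lemma~\ref{lemB} and (b).
\end{proof}

\end{document}
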